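# The Memory Cost of Approximate Backpropagation at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate backpropagation (Approx-BP) saves activation memory by keeping the forward pass of a layer and backpropagating through a nearby surrogate whose Jacobian takes few values. We study how few values are possible. We consider layers of width $n$ on a bounded cube, fixed-length storage, and surrogates that are uniformly accurate in every output coordinate. A surrogate may couple all coordinates.

Suppose the root-mean-square singular value of the surrogate Jacobians is bounded by a large constant, and the error is a sufficiently small constant. Then a GELU or SiLU layer needs at least $(1-\delta)n-1$ bits, where $\delta$ tends to zero with the error and does not depend on $n$, and $n$ bits suffice. Using only $\beta n$ bits, for small $\beta$, forces Jacobians that are exponentially large in $1/\beta$. In contrast, LayerNorm and RMSNorm cost $\Theta(\sqrt n)$ bits, whatever layer follows them. Finally, every 1-Lipschitz layer has arbitrarily accurate surrogates with $3n$ bits and Lipschitz constant $O(\sqrt n\log^2 n)$. In the worst case this constant is optimal up to the logarithmic factor.

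## 1. Introduction

Freezing a linear layer removes the need to store its input, so non-linear modules account for much of the activation memory in fine-tuning. Yang et al. (2024) proposed two remedies. Approx-BP replaces the derivative of a layer by the derivative of a nearby primitive, which gives two-bit backward passes for GELU and SiLU. Memory-sharing backpropagation (MS-BP) lets a normalization layer reuse the tensor saved by the next linear layer.

This leaves the reach of Approx-BP open. Its surrogates treat each neuron separately, and a joint surrogate for thousands of neurons might be much cheaper. Normalization remains expensive when the next layer is frozen, as in LoRA-FA (Zhang et al., 2023), because there is then no tensor to share. Other vector-valued layers are not covered. We therefore ask: ***how many bits must be stored if the backward pass is to be the derivative of a function close to the layer?***

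We allow every Lipschitz surrogate with error at most $\varepsilon$ per coordinate and root-mean-square singular value at most $\Lambda$. Table 1 collects the results.

**Table 1.** Bits per input for a layer of width $n$. The constants $C_\delta$ and $r_\delta$ do not depend on $n$.

| Layer | Necessary | Sufficient | Regime |
|---|---|---|---|
| GELU, SiLU | $(1-\delta)n-1$ | $n$ | $\Lambda\ge2$, $\varepsilon\le\Lambda^{-C_\delta}$ |
| LayerNorm, RMSNorm | $\Omega(\sqrt n)$ | $O(\sqrt n)$ | $\varepsilon$ a small constant, $\Lambda$ a large constant |
| Worst 1-Lipschitz layer | $(2-\delta)n$ | $3n$ | $\Lambda\ge C\sqrt n\log^2n$, $\varepsilon\le\Lambda^{-C_\delta}$, $n$ a multiple of $r_\delta$ |

Our contributions are as follows.

- **Activation functions.** We prove that joint coding saves almost nothing, already at an accuracy independent of the width. The proof combines topological degree with low-degree approximation on the Boolean cube. It extends to any smooth block applied to many tokens.
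- **Normalization.** We construct piecewise affine surrogates of LayerNorm and RMSNorm with $O(\sqrt n)$ bits, and prove a matching lower bound.
- **General layers.** We give one codebook, with three bits per coordinate, that serves all 1-Lipschitz layers at every accuracy with a nearly optimal Lipschitz constant.

## 2. Related Work

### 2.1. Activation Recomputation and Quantization

Checkpointing exchanges memory for extra forward computation (Chen et al., 2016). ActNN (Chen et al., 2021) and Mesa (Pan et al., 2021) store quantized activations, and Wei et al. (2026) analyze when such compression leaves gradients unbiased. Gandikota et al. (2021) study unbiased rounding of vectors to a finite set.

These methods do not require the stored Jacobians to have a primitive. We measure the cost of that requirement.

### 2.2. Activation Approximation

Novikov et al. (2023) fit step functions to the derivative of a scalar activation, while Yang et al. (2024) fit the primitive. Novikov and Oseledets (2024) recover the derivative from the output and one extra bit, provided the output is already stored.

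Our lower bounds cover surrogates of the whole layer, and our constructions need no shared tensor.

### 2.3. Maps with Prescribed Jacobians

Convex integration constructs Lipschitz maps whose Jacobians lie in a given set (Gromov, 1986; Müller and Šverák, 2003; Kirchheim, 2003). De Rosa et al. (2024) treat the related problem of prescribing tangent planes. The classical obstruction is the weak continuity of minors (Reshetnyak, 1968; Ball, 1977). For a Lipschitz constant $\Lambda$, its usual quantitative form loses a factor $\Lambda^{k-1}$ on minors of order $k$. It therefore gives a linear number of bits only at errors exponentially small in $n$.

To our knowledge, no such bound was known at constant error. Our dimension count is in the spirit of Smolensky (1987).

## 3. Preliminary

### 3.1. Surrogates and Their Memory

Fix $R>0$ and let $Q_n=[-R,R]^n$. A *layer* is a Lipschitz map $h:Q_n\to\mathbb R^m$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm H_2$ for the binary entropy.

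**Definition 3.1.** A *surrogate* of $h$ is a Lipschitz map $g:Q_n\to\mathbb R^m$ whose Jacobian $Dg$ lies almost everywhere in a finite set $\mathcal K$, its *codebook*. Its *error* and *slope* are
$$\sup_{x\in Q_n}\|g(x)-h(x)\|_\infty\qquad\text{and}\qquad\max_{K\in\mathcal K}\|K\|_F/\sqrt n .$$
Let $\mathsf B(h;\varepsilon,\Lambda)$ be the least value of $\log_2|\mathcal K|$ over surrogates with error at most $\varepsilon>0$ and slope at most $\Lambda$. It is $\infty$ if there are none.

In Approx-BP, the forward pass returns $h(x)$ and stores the index of $K=Dg(x)$. The backward pass multiplies by $K^\top$. Thus $\lceil\mathsf B\rceil$ is the length of the shortest fixed-length record. The slope measures the amplification of an isotropic incoming gradient, and is at most the Lipschitz constant of $g$.

### 3.2. What a Close Primitive Guarantees

A small error controls local averages of the Jacobian, without any smoothness of $g$.

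**Proposition 3.2.** *Let $g$ have error at most $\varepsilon$, let $U$ be uniform on $[-s,s]^n$, and suppose $x+[-s,s]^n\subset Q_n$. Then each entry of $\mathbb E[Dg(x+U)-Dh(x+U)]$ has absolute value at most $\varepsilon/s$.*

This follows by integrating $\partial_j(g_i-h_i)$ in the $j$-th variable. All other proofs are in the appendix.

## 4. Approx-BP on Activation Functions

### 4.1. One Bit per Activation

**Theorem 4.1.** *Let $h$ apply a scalar function $\sigma$ to each of $n$ coordinates. Assume that:*

**A1.** *There are intervals $J_+,J_-\subset[-R,R]$ of length $2s$ on which $\sigma$ is within $\eta$ of affine functions with slopes $\mu+\Delta$ and $\mu-\Delta$, where $\Delta>0$.*

**A2.** *$\theta:=16(\varepsilon+\eta)/(s\Delta)<1/16$.*

*Put $\lambda=\max\{2,(\Lambda+|\mu|)/\Delta\}$. Then, for every $n$,*
$$\mathsf B(h;\varepsilon,\Lambda)\ge\Big(1-\mathrm H_2\Big(\frac{\ln(16\lambda)}{2\ln(\lambda/\theta)}\Big)\Big)n-1,\tag{1}$$
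$$\mathsf B(h;\varepsilon,\Lambda)\ge\frac{\ln(1/(256\theta))}{4\ln(\lambda/\theta)}\,n-1.\tag{2}$$

Neither assumption involves the width.

**Corollary 4.2.** *Let $\sigma$ be $C^2$ and not affine on $[-R,R]$.*

*(a) For each $\delta>0$ there is $C=C(\sigma,R,\delta)$ such that $\mathsf B(h;\varepsilon,\Lambda)\ge(1-\delta)n-1$ whenever $\Lambda\ge2$ and $\varepsilon\le\Lambda^{-C}$. Conversely, $\mathsf B(h;\varepsilon,\Lambda)\le n$ for all $\varepsilon>0$ and $\Lambda\ge\max|\sigma'|$.*

*(b) There is $\varepsilon_0(\sigma,R)\in(0,1)$ with the following property. If $\varepsilon\le\varepsilon_0$, $1/n\le\beta\le1/32$ and $\mathsf B(h;\varepsilon,\Lambda)\le\beta n$, then*
$$\Lambda\ge\varepsilon^{-1/(256\beta)}.$$

Part (b) separates Approx-BP from unbiased quantization. Without a primitive, one can choose one of $1/\beta$ blocks of coordinates at random, round each derivative in it stochastically to one bit, and multiply by $1/\beta$. This rule is unbiased, uses $\beta n+\log_2(1/\beta)$ bits, and has slope $O(\beta^{-1/2})$. A primitive makes the dependence on $1/\beta$ at least exponential.

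The proof of Theorem 4.1 projects the graph of $g$ in $2^n$ ways over each of $2^n$ boxes. Every projection has degree one. This gives an exact formula for a well-understood $2^n\times2^n$ matrix in terms of the codewords. A small codebook would make that matrix too close to one of low rank.

### 4.2. Gated Units and MLP Blocks

For a $C^2$ map $f:Q_r\to\mathbb R^m$, let $M(x)$ be the vector of all minors of $Df(x)$, including the empty minor $1$. Let $d(f)$ be the dimension of the span of these vectors. Write $f^{\oplus T}$ for $f$ applied separately to $T$ inputs.

**Theorem 4.3.** *For each $\delta>0$ there is $C=C(f,\delta)$ such that, for all $T\ge1$, $\Lambda\ge2$ and $\varepsilon\le\Lambda^{-C}$,*
$$\mathsf B(f^{\oplus T};\varepsilon,\Lambda)\ge(\log_2d(f)-\delta)\,T.$$
*If $d(f)$ has its largest possible value $\binom{r+m}{r}$, then $T\log_2d(f)$ bits suffice for all $\varepsilon>0$ and $\Lambda\ge\Lambda_0(f)$.*

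**Corollary 4.4.** *Let $\sigma$ be GELU or SiLU.*

*(a) The gate $f(u,v)=\sigma(u)v$ has $d(f)=3$. Its cost in the sense of Theorem 4.3 is therefore $\log_23$ bits.*

*(b) For each $\delta>0$ there are $r$, $C$ and a 1-Lipschitz two-layer $\sigma$-network $f:Q_r\to\mathbb R^r$ such that $\mathsf B(f^{\oplus n/r};\varepsilon,\Lambda)\ge(2-\delta)n$ whenever $r$ divides $n$, $\Lambda\ge2$ and $\varepsilon\le\Lambda^{-C}$.*

## 5. Approx-BP on Normalization

### 5.1. Square-Root Memory

After its affine parameters are merged into the next layer, as in Yang et al. (2024), a normalization layer is
$$h(x)=t(x)Px,\qquad t(x)=(\|Px\|^2/n+\kappa)^{-1/2},\qquad\kappa>0.$$
Here $P=I$ for RMSNorm and $P=I-\mathbf 1\mathbf 1^\top/n$ for LayerNorm.

**Theorem 5.1.** *There are positive constants $c,C,\varepsilon_0,\Lambda_0,n_0$, depending only on $R$ and $\kappa$, such that for $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $\Lambda\ge\Lambda_0$,*
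$$c\,\frac{\sqrt n}{\Lambda}-1\le\mathsf B(h;\varepsilon,\Lambda)\le C\Big(\frac{\sqrt n}{\Lambda}+\log\frac n\varepsilon\Big).$$
*The upper bound is attained by a finite ReLU network.*

### 5.2. The Surrogate

We raise the multiplier $t$ in steps of size $\delta$, and apply each step to one block of coordinates at a time.

Split the coordinates into $q=\lceil n/b\rceil$ blocks $I_1,\dots,I_q$ of size at most $b$. Put $c_0=2R\kappa^{-3/2}$ and define the norm
$$|z|_\star=\frac{c_0q}{n}\max_i\|z_{I_i}\|_1.$$
Take a finite $\delta/2$-net $\mathcal N\subset Q_n$ for this norm, and set
$$\tilde t(x)=\min_{p\in\mathcal N}\{t(p)+|x-p|_\star\}.$$
Let $\operatorname{clip}(u,a)=\max\{-a,\min\{u,a\}\}$ and $k_*=\lceil\kappa^{-1/2}/\delta\rceil+1$. The surrogate is $g=Pg^\circ$, where for $j\in I_i$,
$$g^\circ_j(x)=\delta\sum_{k=0}^{k_*}\operatorname{clip}\Big(x_j,\ R\,\big[q(\tilde t(x)/\delta-k)-i+1\big]_+\Big).\tag{3}$$

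The Jacobian of $g^\circ$ is a diagonal matrix plus a rank-one matrix. It is specified by one level, two block indices and two sign patterns of length at most $b$. The backward pass takes $O(n)$ operations.

## 6. Approx-BP on General Layers

Approximating each output separately costs order $\log n$ bits per output. The next theorem reduces this to a constant.

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that the following hold for $n\ge5$.*

*(a) There is a set of at most $2^{3n}$ matrices, each of norm at most $C\sqrt n\log^2n$, such that every 1-Lipschitz layer $Q_n\to\mathbb R^n$ has surrogates of arbitrarily small error with this codebook.*

*(b) There are a 1-Lipschitz layer $Q_n\to\mathbb R^n$ and an $\varepsilon>0$ such that, for every $k>0$, each surrogate with error at most $\varepsilon$ and at most $2^{kn}$ codewords has slope at least $c\sqrt{n/k}$.*

By Corollary 4.4(b), the exponent $3$ cannot be replaced by a constant below $2$. This remains true if any polynomial Lipschitz constant is allowed and only a suitable inverse-polynomial accuracy is required.

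The construction is a tournament between the rows and columns of the Jacobian. Each round eliminates a row or a column by a rank-one move, and the survivor inherits the weight of the eliminated line. The weight rule is borrowed from pivotal sampling (Deville and Tillé, 1998).

## 7. Conclusion

At small fixed error and bounded slope, Approx-BP costs essentially one bit per element for GELU and SiLU, and $\Theta(\sqrt n)$ bits in total for normalization. Three bits per element serve every 1-Lipschitz layer, at a slope near $\sqrt n$.

The results have limits. The bounds of Section 4 concern fixed-length storage and accuracy on the whole cube; variable-length codes can do better on typical inputs. The upper bounds count stored bits and do not bound the time needed to find the codeword. Constants are not optimized, and we report no experiments. We do not know whether Corollary 4.2(b) is tight, or where between $2$ and $3$ the best exponent in Theorem 6.1(a) lies.

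## Appendix A. Proofs for Activation Functions

We use the degree formula in the following form (Fonseca and Gangbo, 1995). Let $F:Q\to\mathbb R^n$ be Lipschitz on a closed box $Q\subset\mathbb R^n$. Let $\Phi$ be a continuous probability density supported in the interior of $Q$. If the segment $[x,F(x)]$ misses the support of $\Phi$ for every $x\in\partial Q$, then
$$\int_Q\Phi(F(x))\det DF(x)\,dx=1.\tag{4}$$

### A.1. Proof of Theorem 4.1

Let $g$ be a surrogate with error at most $\varepsilon$, slope at most $\Lambda$ and $N$ codewords. Put $\bar g(x)=(g(x)-\mu x)/\Delta$ and $\rho=1/\lambda\le1/2$. Then $\bar g$ has $N$ codewords, each with $\|K\|_F\le\lambda\sqrt n$.

**Step 1: an exact identity.** For $a\in\{\pm1\}^n$, let $Q_a=\prod_iJ_{a_i}$, with center $p$. By A1 there are constants $c_\pm$ such that, on $Q_a$,
$$\bar g_i(x)=a_ix_i+c_{a_i}+e_i(x),\qquad|e_i|\le(\varepsilon+\eta)/\Delta=\theta s/16.$$
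For $\ell\in\{\pm1\}^n$, define $F$ on $Q_a$ by
$$F_i(x)=x_i+\frac{\rho\ell_i}{1+\rho\ell_ia_i}\,e_i(x).$$
Then $|F_i(x)-x_i|\le\rho\theta s/8$, and
$$DF=\operatorname{diag}(1+\rho\ell_ia_i)^{-1}\big(I+\rho\operatorname{diag}(\ell)D\bar g\big).$$
Let $\varphi$ be the triangular density on $[-s/2,s/2]$. Formula (4) applies with $\Phi(x)=\prod_i\varphi(x_i-p_i)$ and gives
$$G(a,\ell):=\prod_i(1+\rho a_i\ell_i)=\int_{Q_a}\det\big(I+\rho\operatorname{diag}(\ell)D\bar g\big)\prod_i\varphi(F_i(x)-p_i)\,dx.\tag{5}$$

**Step 2: truncation.** Write
$$\varphi(F_i(x)-p_i)=\varphi(x_i-p_i)+u_i(x,\ell_i).$$
The term $u_i$ depends on $\ell$ only through $\ell_i$. Since $\varphi$ is $4/s^2$-Lipschitz, $|u_i|\le\rho\theta/(2s)$. Hence, for each $S\subset[n]$,
$$\int_{Q_a}\prod_{i\in S}|u_i|\prod_{i\notin S}\varphi(x_i-p_i)\,dx\le(\rho\theta)^{|S|}.$$
Also $\|I+\rho\operatorname{diag}(\ell)K\|_F\le2\sqrt n$. By the arithmetic–geometric mean inequality, the determinant in (5) has absolute value at most $2^n$.

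Expand the product in (5) over subsets $S$. Let $G_j$ be the matrix obtained by keeping the terms with $|S|\le j$. Then
$$|G(a,\ell)-G_j(a,\ell)|\le4^n(\rho\theta)^{j+1}.\tag{6}$$

Now split the integral according to the value $K$ of $D\bar g$. Each row of $G_j$, as a function of $\ell$, lies in the span of
$$\det\big(I+\rho\operatorname{diag}(\ell)K\big)\prod_{i\in S}\ell_i,\qquad K\text{ a codeword},\quad|S|\le j.$$
These functions do not depend on $a$. Writing $V(j)=\sum_{i\le j}\binom ni$, we obtain $\operatorname{rank}G_j\le NV(j)$.

**Step 3: the spectrum.** The matrix $2^{-n}G$ is the $n$-th tensor power of a symmetric matrix with eigenvalues $1$ and $\rho$. It therefore has $V(k)$ eigenvalues that are at least $\rho^k$. By (6), $\|2^{-n}(G-G_j)\|\le4^n(\rho\theta)^{j+1}$. This is less than $\rho^k$ when
$$j=\Big\lfloor\frac{k\ln\lambda+n\ln4}{\ln(\lambda/\theta)}\Big\rfloor.$$
For this $j$, the matrix $G_j$ is injective on a space of dimension $V(k)$. Hence
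$$N\ge V(k)/V(j).$$

Take $k=\lfloor n/2\rfloor$. Then $V(k)\ge2^{n-1}$ and $j\le\alpha n$, where $\alpha=\ln(16\lambda)/(2\ln(\lambda/\theta))$. By A2, $\alpha<1/2$, so $V(j)\le2^{n\mathrm H_2(\alpha)}$. This proves (1).

Next take $k=\lfloor n/4\rfloor$. For $1\le i\le k$ we have $\binom ni\ge3\binom n{i-1}$, and so $V(i)\ge3V(i-1)$. Thus $\log_2N\ge k-j$, which is trivially true also when $j>k$. Finally,
$$k-j\ge\frac{k\ln(1/\theta)-n\ln4}{\ln(\lambda/\theta)},$$
and $k\ge n/4-1$ gives (2). ∎

### A.2. Proof of Corollary 4.2

Choose two interior points at which $\sigma'$ differs. Center $J_\pm$ at these points and take $s=\sqrt\varepsilon$. By Taylor's theorem, A1 holds with $\eta=O(\varepsilon)$ and fixed $\mu,\Delta$. Thus $\theta=O(\sqrt\varepsilon)$, and $\theta\le\min\{\varepsilon^{1/4},2^{-16}\}$ for small $\varepsilon$.

(a) For $\Lambda\ge2$ we have $\ln(16\lambda)=O(\ln\Lambda)$, while $\ln(1/\theta)\ge(C/4)\ln\Lambda$. So the entropy in (1) is at most $\delta$ once $C$ is large.

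For the converse, interpolate $\sigma$ on each cell of a fine grid by two linear pieces with slopes $\min\sigma'$ and $\max\sigma'$. Apply this function to every coordinate.

(b) Inequality (2) gives
$$2\beta\ge\beta+\frac1n\ge\frac{\ln(1/\theta)}{8\ln(\lambda/\theta)}.$$
Since $\beta\le1/32$, it follows that $\ln\lambda\ge\ln(1/\theta)/(32\beta)$. Hence $\lambda\ge\varepsilon^{-1/(128\beta)}\ge\varepsilon_0^{-1/4}$. For small $\varepsilon_0$ this implies $\Lambda=\Delta\lambda-|\mu|\ge\sqrt\lambda$. ∎

### A.3. Proof of Theorem 4.3

Write $d=d(f)$. Choose interior points $p_1,\dots,p_d$ whose Jacobians $A_1,\dots,A_d$ have linearly independent vectors of minors. For $L\in\mathbb R^{r\times m}$, Cauchy–Binet gives
$$\det(I+LA)=\sum_{|S|=|S'|}\det L_{S',S}\,\det A_{S,S'}.$$
Distinct minors of $L$ share no monomial. So the polynomials $L\mapsto\det(I+LA_a)$ are linearly independent on every open set. We can therefore choose $L_1,\dots,L_d$ with $\|L_\ell\|\le1$ and $\|L_\ell A_a\|\le1/2$ such that
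$$G^{(1)}=\big[\det(I+L_\ell A_a)\big]_{a,\ell\in[d]}$$
is invertible. Implied constants below depend only on these choices and on $f$.

Let $g=(g_1,\dots,g_T)$ be a surrogate with error at most $\varepsilon$, slope at most $\Lambda$ and $N$ codewords. Fix $a,\ell\in[d]^T$. On the product of the cubes of half-side $s=\sqrt\varepsilon$ centered at the points $p_{a_t}$, put
$$e_t(x)=g_t(x)-f(p_{a_t})-A_{a_t}(x_t-p_{a_t})=O(\varepsilon),$$
$$F_t(x)=x_t+(I+L_{\ell_t}A_{a_t})^{-1}L_{\ell_t}e_t(x).$$
Let $\phi$ be the product of $r$ triangular densities on $[-s/2,s/2]$, and let $\mathbf L_\ell=\bigoplus_tL_{\ell_t}$. For small $\varepsilon$, formula (4) gives
$$(G^{(1)})^{\otimes T}(a,\ell)=\int\det(I+\mathbf L_\ell Dg)\prod_t\phi(F_t(x)-p_{a_t})\,dx.$$

Expand as in Step 2 of A.1, with one factor for each $t$. The density $\phi$ is $O(s^{-r-1})$-Lipschitz. So each correction $u_t(x,\ell_t)$ is at most $\theta(2s)^{-r}$ in absolute value, with $\theta=O(\sqrt\varepsilon)$. The determinant is at most $(1+\Lambda)^{rT}$ in absolute value.

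Fix $\alpha\in(0,1/2)$ and keep the terms with at most $\alpha T$ corrections. The discarded matrix has size $d^T\times d^T$, so its norm is at most
$$\big(2d(1+\Lambda)^r\theta^\alpha\big)^T.$$
If $\varepsilon\le\Lambda^{-C}$ with $C$ large, this is less than $\sigma_{\min}(G^{(1)})^T$. The retained matrix is then invertible.

Its rows lie in the span of the functions $\det(I+\mathbf L_\ell K)\,w(\ell)$, where $K$ is a codeword and $w$ depends on at most $\alpha T$ coordinates. Therefore
$$d^T\le N\,2^{T\mathrm H_2(\alpha)}d^{\alpha T}.$$
Choosing $\alpha$ small proves the lower bound.

For the upper bound, apply Lemma C.1 below to a multiple of $f$ and take $T$ copies. ∎

### A.4. Proof of Corollary 4.4

(a) The functions $1$, $\sigma'(u)v$ and $\sigma(u)$ are linearly independent.

(b) Take $f_i(x)=c\sum_{j=1}^r\sigma(x_j+i)$ for $i\le r$, with $c>0$ small enough that $f$ is 1-Lipschitz. Column $j$ of $Df$ is $v(x_j)$, where $v(u)=c\,(\sigma'(u+i))_{i\le r}$.

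This curve affinely spans $\mathbb R^r$. Indeed, suppose $\sum_k\alpha_k\sigma'(u+k)$ is constant on an interval. By analyticity it is constant on $\mathbb R$. Differentiate and take Fourier transforms. Since $\sigma''$ is integrable with integral $1$, the sum $\sum_k\alpha_ke^{\mathrm ik\omega}$ vanishes near $\omega=0$. Hence all $\alpha_k$ vanish.

A linear combination of minors is affine in each column. If it vanishes at all Jacobians of $f$, it therefore vanishes at every matrix, and its coefficients are zero. So $d(f)=\binom{2r}r\ge4^r/(2r+1)$. Take $r$ large and apply Theorem 4.3. ∎

## Appendix B. Proof of Theorem 5.1

### B.1. Upper Bound

**Error.** We have $|\partial_jt|=t^3|(Px)_j|/n\le c_0/n$. Hence
$$|t(x)-t(p)|\le(c_0/n)\|x-p\|_1\le|x-p|_\star,$$
and so $t\le\tilde t\le t+\delta$.

Write $\tilde t/\delta=k_0+u$, with $k_0$ an integer and $0\le u<1$. In (3), the terms with $k<k_0$ equal $x_j$ and the terms with $k>k_0$ vanish. The term $k=k_0$ lies between $0$ and $x_j$. Therefore $|g^\circ_j-tx_j|\le2R\delta$, and $g=Pg^\circ$ has error at most $4R\delta$. Take $\delta=\min\{1,\varepsilon/(4R)\}$.

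**Codebook.** The function $\tilde t$ is a finite minimum of finite maxima of affine functions. Its gradient $v$ is almost everywhere $c_0q/n$ times a sign vector supported on one block. This leaves at most $q2^b$ choices, each with $\|v\|\le c_0q\sqrt b/n$.

In the term $k=k_0$, the blocks $i\le qu$ contribute $x_j$ and the blocks $i\ge qu+1$ contribute $0$. At most one block $I_i$ lies in between. Let $\zeta\in\{0,\pm1\}^n$ record the signs of its clipped coordinates. Almost everywhere,
$$Dg^\circ=\delta k_0I+\delta E+Rq\,\zeta v^\top,$$
where $E$ is a diagonal $0/1$ matrix determined by $i$ and $\zeta$. So there are at most $(k_*+1)q^26^b$ codewords.

**Slope.** For $b\le n$ we have $q\le2n/b$. Multiplication by $P$ does not increase the Frobenius norm, so the slope is at most
$$\kappa^{-1/2}+2+4Rc_0\sqrt n/b.$$
Take $\Lambda_0=2(\kappa^{-1/2}+2)+8Rc_0$ and $b=\lceil8Rc_0\sqrt n/\Lambda\rceil$. Then $b\le n$, the slope is at most $\Lambda$, and the count above gives the stated bound. Formula (3) uses finitely many affine maps, minima and maxima, so $g$ is a finite ReLU network.

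### B.2. Lower Bound

Let $U$ be uniform on $[-1,1]^n$. For a Lipschitz map $f:Q_n\to\mathbb R^n$, define
$$\Psi(f)=\frac1n\int_{R/2}^R\mathbb E\sum_{i\ne j}U_iU_j\,\partial_jf_i(rU)\,dr.$$

Suppose $\|f\|_\infty\le\varepsilon$ everywhere. With the diagonal terms included, the expression equals
$$\tfrac1n\,\mathbb E\big[U\cdot(f(RU)-f(RU/2))\big],$$
which has absolute value at most $\varepsilon$. Integration by parts in $U_i$ gives $|\mathbb E\,U_i^2\partial_if_i(rU)|\le2\varepsilon/r$. Hence $|\Psi(f)|\le(1+2\ln2)\varepsilon\le3\varepsilon$.

For the normalization layer, $Dh=tP-t^3(Px)(Px)^\top/n$. The off-diagonal part of $tP$ and the diagonal part of the second term each contribute $O(1/n)$. Thus
$$\Psi(h)=-\frac1{n^2}\int_{R/2}^Rr^2\,\mathbb E\big[t(rU)^3\|PU\|^4\big]\,dr+O(1/n).$$
We have $t\ge(R^2+\kappa)^{-1/2}$ and $\mathbb E\|PU\|^4\ge(n-1)^2/9$. So $|\Psi(h)|\ge c_1>0$ for large $n$. If $\varepsilon\le c_1/6$, every surrogate with error at most $\varepsilon$ satisfies $|\Psi(g)|\ge c_1/2$.

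For a fixed matrix $K$, the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) implies
$$\Pr\Big(\Big|\sum_{i\ne j}K_{ij}U_iU_j\Big|>y\|K\|_F\Big)\le2e^{-c_2y}\qquad(y\ge1),$$
with $c_2>0$ absolute. A union bound over the $N$ codewords gives
$$|\Psi(g)|\le\frac R{2n}\,\mathbb E\max_K\Big|\sum_{i\ne j}K_{ij}U_iU_j\Big|=O\Big(\frac{R\Lambda\log(2N)}{\sqrt n}\Big).$$
Comparing the two estimates proves the lower bound. ∎

## Appendix C. Proof of Theorem 6.1

### C.1. Tools from Convex Integration

In this appendix, *piecewise affine* means affine on countably many disjoint open sets that cover the domain up to a null set.

A map on a bounded open set has *fine approximations* in a class if it can be approximated in that class within any prescribed positive continuous function. In particular, the error can vanish at the boundary. Modifications with uniformly bounded Jacobians on disjoint pieces therefore glue to a Lipschitz map.

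A matrix $A$ *splits into* a set $\mathcal O$ if it is the root of a finite binary tree with leaves in $\mathcal O$, in which each internal node is a convex combination of two children whose difference has rank at most one.

We use two consequences of Müller and Šverák (2003, Theorems 3.1 and 3.2).

**(MS1)** If $A$ splits into a bounded open set $\mathcal O$, then affine maps with Jacobian $A$ have fine approximations by piecewise affine Lipschitz maps with Jacobian in $\mathcal O$ almost everywhere.

**(MS2)** Let $\mathcal K$ be compact and let $\mathcal O_1,\mathcal O_2,\dots$ be bounded open sets. Suppose that each matrix in $\mathcal O_k$ splits into $\mathcal O_{k+1}$, and that $\sup_{A\in\mathcal O_k}\operatorname{dist}(A,\mathcal K)\to0$. Then every $C^1$ map with Jacobian in $\mathcal O_1$ has fine approximations by Lipschitz maps with Jacobian in $\mathcal K$ almost everywhere.

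The next lemma gives no useful bound on the norm. In the main construction it is applied only to very small residuals. Identity (7) is the classical formula behind volume sampling; see Dereziński and Warmuth (2017).

**Lemma C.1.** *For all $m,n\ge1$ there is a set of at most $\binom{m+n}n$ matrices in $\mathbb R^{m\times n}$ such that every $C^1$ map $v$ on a bounded open set with $\|Dv\|<1$ has fine approximations by Lipschitz maps with Jacobian in that set almost everywhere.*

*Proof.* Take an orthogonal matrix of order $m+n$, with first $n$ rows $X$ and last $m$ rows $Y$, such that $X_S$ is invertible for every set $S$ of $n$ columns. One is obtained by orthonormalizing the rows of a Vandermonde matrix. Put
$$K_S=Y_SX_S^{-1},\qquad F(A)=X^\top+Y^\top A,$$
$$p_S(A)=\det X_S\det F(A)_S=(\det X_S)^2\det(I+K_S^\top A),$$
where $F(A)_S$ selects rows. The open set $\mathcal O=\{A:p_S(A)>0\text{ for all }S\}$ contains $0$.

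For $A\in\mathcal O$ and $z\in(0,\infty)^{m+n}$, let $Z=\operatorname{diag}(z)F(A)$ and $z^S=\prod_{i\in S}z_i$. By Cauchy–Binet, $\det(XZ)=\sum_Sz^Sp_S(A)>0$. Cramer's rule and a second use of Cauchy–Binet give
$$A(z):=YZ(XZ)^{-1}=\frac{\sum_Sz^Sp_S(A)K_S}{\sum_Sz^Sp_S(A)}.\tag{7}$$
We have $A(\mathbf 1)=A$, so $\mathcal O$ is bounded. Since $F(A(z))=Z(XZ)^{-1}$, every $A(z)$ lies in $\mathcal O$.

When one coordinate of $z$ varies, (7) moves monotonically along a segment. The direction has rank at most one, because
$$A(z')-A(z)=(Y-A(z)X)(Z'-Z)(XZ')^{-1}$$
and $Z'-Z$ has at most one nonzero row.

So, for $y>1$, the matrix $A$ splits into the matrices $A(z)$ with $z_i=y^{\pm2^i}$. For each choice of signs, the exponents of $y$ in the monomials $z^S$ are distinct. Each leaf therefore tends to some $K_S$ as $y\to\infty$.

Apply (MS2) with $\mathcal O_1=\mathcal O$ and, for $k\ge2$,
$$\mathcal O_k=\{A\in\mathcal O:\operatorname{dist}(A,\{K_S\})<1/k\}.$$
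Rescale so that $\mathcal O$ contains the unit ball. ∎

### C.2. Cells and Pivots

For $E\in\mathbb R^{n\times n}$, row weights $\rho_i\ge0$ and column weights $\gamma_j>0$, define the *cell*
$$\mathcal U(E,\rho,\gamma)=\{E+\operatorname{diag}(\rho)M\operatorname{diag}(\gamma):\|M\|<1\}.$$
Rows of weight zero are *finished*. The cell is relatively open among the matrices that agree with $E$ on the finished rows. Increasing a weight enlarges the cell.

**Lemma C.2.** *Let $\mathcal U$ be a cell and $\mathcal V$ a bounded set. Suppose each $A\in\mathcal U$ lies strictly between two matrices $A^\pm\in\mathcal V$ with $A^+-A^-=uv^\top$, where $u$ vanishes on the finished rows. Then affine maps with Jacobian in $\mathcal U$ have fine approximations by piecewise affine Lipschitz maps with Jacobian in $\mathcal V$ almost everywhere.*

*Proof.* Write $A=\omega A^++(1-\omega)A^-$. Let $\psi\ge0$ be a periodic sawtooth with minimum $0$ and slopes $1-\omega$ and $-\omega$.

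Cover the domain, up to a null set, by disjoint open cubes whose closures lie inside it. On each cube $Q$, add
$$u\,\min\{\psi(v\cdot x),\ \xi\operatorname{dist}(x,\partial Q)\}.$$
The new Jacobians are $A^\pm$ and $A\pm\xi ue_k^\top$. For small $\xi$, the latter lie in $\mathcal U$. For a short enough period, the former occupy at least half of $Q$, and the perturbation is as small as desired.

Repeat on the remaining pieces, with summable errors. The unresolved measure at least halves in every round, and resolved pieces are never changed. All Jacobians lie in the bounded set $\mathcal U\cup\mathcal V$, so the limit is Lipschitz. ∎

**Lemma C.3.** *Suppose $\rho_i,\gamma_j\ge1$, $\tau>1$ and $\eta>0$. Put $w=(\rho_i+\gamma_j)/\sqrt{1-\tau^{-2}}$. Then the hypothesis of Lemma C.2 holds for $\mathcal U(E,\rho,\gamma)$, with $\mathcal V$ the union of the two cells obtained by these updates:*

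- *$(+)$ Add $\tau\rho_i^2\gamma_j$ to $E_{ij}$, then set $\rho_i=0$ and $\gamma_j=w$.*
- *$(-)$ Subtract $\tau\rho_i\gamma_j^2$ from $E_{ij}$, then set $\rho_i=w$ and $\gamma_j=\eta$.*

*Proof.* Let $a=\tau\rho_i$, $b=\tau\gamma_j$ and $s=M_{ij}$, so that $|s|<1<\tau\le a,b$. Define
$$S=(Me_j+be_i)(ae_j^\top-e_i^\top M),\qquad M^+=M+\frac S{b+s},\qquad M^-=M-\frac S{a-s}.$$
The matrix $M$ lies strictly between $M^+$ and $M^-$. Row $i$ of $M^+$ is $ae_j^\top$, and column $j$ of $M^-$ is $-be_i$. These give the stated changes of $E$.

To bound the rest of $M^-$, take $x'\ne0$ with $x'_j=0$. Since $s\ne a$, there is $x=x'+\xi e_j$ such that $y=Mx$ satisfies $y_i=a\xi$. Then $Sx=0$, so $M^-x'=y+b\xi e_i$. The $i$-th entry of this vector is $(a+b)\xi$. The inequality $\|y\|<\|x\|$ reads
$$(a^2-1)\xi^2+\sum_{k\ne i}y_k^2<\|x'\|^2.$$
Thus $M^-$ has norm less than $1$ after column $j$ is set to zero and row $i$ is divided by $(a+b)/\sqrt{a^2-1}$. The required row weight is
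$$\rho_i\frac{a+b}{\sqrt{a^2-1}}=\frac{\rho_i+\gamma_j}{\sqrt{1-a^{-2}}}\le w.$$
The zero column can be given any positive weight. This proves the claim for $(-)$.

The same computation for $-M^\top$, with $(i,a)$ and $(j,b)$ exchanged, proves it for $(+)$. Finally, $\operatorname{diag}(\rho)S\operatorname{diag}(\gamma)$ has rank one and vanishes on the finished rows. ∎

An eliminated column keeps the small positive weight $\eta$. This keeps every cell open in its unfinished rows, as Lemma C.2 requires.

### C.3. Proof of Part (a)

Extend the layer to a 1-Lipschitz map on $\mathbb R^n$, mollify it, shrink it slightly, and interpolate on a fine regular triangulation. We may thus assume that it is piecewise affine with Jacobian in $\mathcal U(0,\mathbf 1,\mathbf 1)$. Put
$$W=\lceil20\log_2(2n)\rceil,\qquad\tau=\sqrt{2W},\qquad k=\lfloor2n/W\rfloor.$$
The parameter $\eta\in(0,1)$ is chosen in Step 3.

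**Step 1: the tournament.** Give every row and column size $1$. Call a row or column *light* if it has not been eliminated and its size is less than $W$.

While there are both a light row and a light column, apply Lemma C.3 to the first of each. Outcome $(+)$ eliminates the row, and outcome $(-)$ eliminates the column. The survivor receives the sum of the two sizes. This defines a finite binary tree of cells, independent of the layer. By Lemma C.2, we may assume that the Jacobian lies in the terminal cells.

All sizes are less than $2W$. By induction, a survivor of size $z$ has weight at least $1$ and at most
$$z(1-\tau^{-2})^{-(z-1)/2}\le2z\le4W.$$
Each row or column takes part in at most $W$ rounds. Each round changes one entry of $E$ by at most $\tau(4W)^3$. So the absolute row and column sums of $E$ are $O(W^{9/2})$, and hence $\|E\|=O(W^{9/2})$.

The sizes of the survivors sum to $2n$. In each terminal cell, therefore, at most $k$ rows survive or at most $k$ columns survive.

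**Step 2: rounding the short side.** There exist $k$ orthonormal bases of $\mathbb R^n$ such that any choice of one vector from each forms a matrix of norm at most an absolute constant $C_1$. To see this, choose the bases independently and uniformly. A fixed selection consists of $k\le n$ independent uniform unit vectors, and has norm at most $C_1$ with probability at least $1-2e^{-2n}$ (Vershynin, 2018, Theorem 4.6.1). There are only $n^k\le2^{n/10}$ selections.

In a terminal cell, assign a different basis to each surviving line on the short side. The corresponding row or column of $M$ has norm less than $1$. It is therefore a convex combination of the $2n$ vectors $\pm\sqrt n\,o$, with $o$ in that basis. Replacing these lines one at a time uses only moves of rank at most one.

If the short side consists of columns, the eliminated columns remain unrounded. They contribute a matrix of norm at most $4W\eta$.

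In both cases, every matrix of the cell splits into the open balls of radius $5W\eta$ around at most $(2n)^k\le2^{n/10}$ centers. The centers depend only on the cell, and have norm at most
$$\|E\|+16C_1W^2\sqrt n=O(\sqrt n\log^2n).$$
Apply (MS1) to the output coordinates that correspond to unfinished rows.

**Step 3: removing the residual.** Suppose the cell has $i$ finished rows. If $i<n$, apply Lemma C.1 to the other $n-i$ outputs on each affine piece, after translating by the center and scaling by $5W\eta$. Each center is replaced by at most $\binom{2n-i}n$ codewords. If $i=n$, there is already a single codeword.

Only finitely many instances of Lemma C.1 occur. So we can choose $\eta=\eta(n)$ such that every codeword is within distance $1$ of its center.

**Step 4: counting.** A terminal cell with $i$ finished rows corresponds to a word with $i$ plus signs and at most $n$ minus signs. No terminal word is a prefix of another. Appending minus signs until there are exactly $n$ is therefore injective, so there are at most $\binom{n+i}n$ such cells. The number of codewords is at most
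$$2^{n/10}\sum_{i=0}^n\binom{n+i}n\binom{2n-i}n=2^{n/10}\binom{3n+1}n\le\frac32\,2^{n/10}\Big(\frac{27}4\Big)^n\le2^{3n}$$
for $n\ge5$. The error of every step can be made arbitrarily small without changing the codebook. ∎

### C.4. Proof of Part (b)

Let $\mathcal A$ be a finite $\delta$-net, in Frobenius norm, of $\{A:\|A\|\le1\}$. Choose disjoint balls of a common radius $2r$ in $Q_n$, with one center $p_A$ for each $A\in\mathcal A$. The map
$$\chi(y)=y\min\{1,(2r-\|y\|)_+/\|y\|\},\qquad\chi(0)=0,$$
is 1-Lipschitz and vanishes for $\|y\|\ge2r$. Hence $h(x)=\sum_AA\chi(x-p_A)$ is 1-Lipschitz, and its Jacobian equals $A$ near $p_A$.

For small $\varepsilon$, Proposition 3.2 shows that the convex hull of the codebook $\mathcal K$ comes within $2\delta$ of every $A$ with $\|A\|\le1$.

Let $G$ be a standard Gaussian $n\times n$ matrix. Its nuclear norm satisfies $\|G\|_*\ge\|G\|_F^2/\|G\|$, so $\mathbb E\|G\|_*\ge c_1n^{3/2}$. The maximal inequality for Gaussian variables gives
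$$c_1n^{3/2}-2\delta n\le\mathbb E\max_{K\in\mathcal K}\langle K,G\rangle\le\Lambda\sqrt n\,\sqrt{2\ln|\mathcal K|},$$
where $\Lambda$ is the slope. Taking $\delta=c_1/4$ and $|\mathcal K|\le2^{kn}$ yields $\Lambda\ge c\sqrt{n/k}$. ∎
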